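# Constant Overhead Does Not Give Constant Delay: Worst-Link Backlog under Augmentation Scheduling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that the constant-overhead scheduling algorithm of Sanghavi, Bui and Srikant does not bound individual queues independently of network size, even on lightly loaded trees of bounded degree. Fix an augmentation size $k\ge3$, a seeding probability $0<p<1$ and a load $\beta>0$. We construct trees with $n$ links, $n$ arbitrarily large, in which one fixed link holds at least $n^{\gamma}$ packets with stationary probability at least $1/2$. Arrivals are independent across links and slots. The exponent $\gamma>0$, the maximum degree and the maximum batch size depend only on $k,p,\beta$.

We also prove an upper bound for bounded degrees, bounded second moments and any fixed load below $k/(k+1)$. The mean backlog is $O(1)$ on average over links, and $O(1)$ at every link in networks of uniformly subexponential growth. In general it is $O(n^{1-\gamma'})$ at every link, for some $\gamma'>0$.

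## 1. INTRODUCTION

This paper asks how far the size-independence of augmentation scheduling extends. The algorithm of [1] improves the current matching by short, randomly grown augmentations. Neither its control overhead nor its guaranteed fraction of the capacity region depends on the size of the network.

The natural next step is a delay guarantee with the same property. The analysis in [1] does not give one, since it relies on an event whose probability is exponentially small in the network size. One might expect this to be only a weakness of the proof. When degrees are bounded, an idle link with a long queue and idle neighbors is switched on with constant probability in each slot. At light load its neighbors are nearly always idle.

We show that this expectation is false for $k\ge3$, at every positive load. A link can be switched *off* by an augmentation that collects its gain from two shorter queues a few hops away. If this happens often enough, its queue rises to the sum of those two queues. The two shorter queues can be held up in the same way. Backlog therefore doubles repeatedly along a tree, and becomes polynomial in the network size at the root.

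The traffic in our example is easy to serve. The links that carry traffic form disjoint paths of at most four links. Alternating between two fixed matchings would keep every mean queue length bounded.

We also show which size-independent guarantees do hold. The mean backlog of a link is at most a constant times a count of the links around it, discounted exponentially in distance. Rapid growth of neighborhoods is thus necessary for examples like ours.

Section 2 discusses earlier work, and Section 3 specifies the model and the algorithm. Section 4 constructs the network. Section 5 states the results, and Section 6 discusses their limits. The proofs are in the appendix.

## 2. BACKGROUND AND EXISTING WORK

Tassiulas and Ephremides [2] introduced maximum-weight scheduling, and Tassiulas [3] showed that randomized improvement of the previous schedule achieves the same throughput. Sanghavi, Bui and Srikant [1] made the improvements local. They obtained $k/(k+2)$ of the capacity region with $4k+2$ control phases per slot. Random short augmentations, and the ratio $k/(k+1)$ for fixed weights, appear earlier in Pettie and Sanders [4].

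Yi and Chiang [5] extended augmentation scheduling to multi-hop interference. Their paper and [6] study tradeoffs between throughput, complexity and delay. Size-independent bounds on *average* backlog are known for maximal scheduling [7], and for other algorithms on graphs of polynomial growth [8]. Our example shows how much such an average can conceal.

Existing negative results concern other settings. These include general interference constraints under complexity assumptions [9], adversarial arrivals and channels [10], and multiclass networks in which packets visit several queues [11]. We know of no earlier lower bound for the algorithm of [1] that grows with network size at fixed degree and fixed light load.

Our proofs borrow three ideas. We suppress errors by redundancy at every level, as von Neumann did [12]. We bound stationary queues by looking backward in time, as Loynes did [13]. The upper bound uses the counting argument of [4].

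## 3. PRELIMINARIES

We use the model of [1]. The network is a finite connected graph with $n$ links, and traffic is single-hop. Arrival vectors $A_t$ are i.i.d. over time with mean $a$. The schedule $I_t$ is a matching of nonempty links, and
$$q_{t+1}=q_t-I_t+A_{t+1}.$$
We write $a\in\beta\mathcal C$ if $a$ is a nonnegative combination of matchings whose coefficients sum to less than $\beta$.

In slot $t$, the links of $I_{t-1}$ are *matched*, and a node on no matched link is *free*. An *augmentation* is an alternating path or cycle whose switching leaves a matching. Its unmatched links are *new*, and its *size* is their number. Its *gain* is the total queue length of its new links minus that of its matched links.

The algorithm has parameters $k$ and $p$, and works as follows.

1. Each node independently becomes a *seed* with probability $p$. A seed draws an intended size uniformly from $\{1,\dots,k\}$. It is *used*, and it is *active* in phase 1.
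2. There are $2k+1$ phases. An active node that has a matched link outside its augmentation adds that link and sends a request (REQ) along it. A free seed, or a node reached along a matched link, sends a REQ to a uniformly random neighbor other than its predecessor, unless the intended size has been reached. If an active node sends no REQ, its augmentation ends.
3. A node accepts a REQ exactly when it is unused and receives no other REQ in that phase. The link then belongs to the augmentation, and the node becomes used and is active in the next phase only. A refused REQ ends the augmentation.
4. An augmentation below its intended size that begins and ends with matched links is closed into a cycle if an unmatched link joins its ends. This never happens on a tree.
5. Every augmentation of positive gain is switched. The nonempty links of the resulting matching form $I_t$.

We say that a matched link is *removed* if it belongs to a switched augmentation.

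## 4. THE NETWORK

We first illustrate the mechanism.

**Example 1: Two Queues Hold Up a Third**

Double lines below are matched links.

```
      f        r        g        r'                e
 v0 ----- v1 ===== v2 ----- v3 ===== v4 ----- v5 ===== v6
     100       1       100       1        0       190
```

The whole path is an augmentation of size 3 and gain 8. It removes $e$, although no link adjacent to $e$ has a packet. Suppose such augmentations reach $e$ much more often than $e$ is switched on. Then $e$ receives very little service until its queue is close to 200. ■

### Network Description

Fix $k\ge3$, $0<p<1$ and $\beta>0$. Let $\kappa=\min\{\beta/3,c_0/20\}$, where $c_0\in(0,1]$ depends only on $p$ and is defined in Appendix A. Let $J$ be a large even integer, and put
$$s=J^{300k},\qquad m=s^2,\qquad \lambda=J^{-200k},\qquad \ell=m/J^{18},\qquad \alpha=J^{-23}.$$
Set $W_0=400\ell$ and $W_1=600\ell$. The network is a tree of *units*, each with a level $j\ge0$. Units of level 0 or 1 are *base* units.

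1. **Spine.** A unit has a path $v_0v_1v_2v_3v_4$, called its *spine*, with links $f,r,g,r'$ as in Example 1. The links $f,g$ are its *stores*, and $r,r'$ are its *relays*. The nodes $v_0,v_3$ are its *gates*. A further link joins $v_4$ to the unit's *anchor* $v_5$, which is a gate of its parent.

2. **Children.** Base units have no children. At level $j\ge2$, each gate anchors $J^{29}$ units of level $j-2$, called *regulators*. It also anchors $J^{10}$ units of level $j-1$, called *sweepers*. When the children of either kind are base units, their number is multiplied by $1/\lambda$.

3. **Jammers and leaves.** A *jammer* at a node $x$ is a pendant path $x\,y\,y'$. Each unit owns $J$ jammers at each of $v_0,v_3,v_5$. It owns $J$ leaves at $v_2$, and enough leaves at its gates to make $\deg v_0=m$ and $\deg v_3=s$.

4. **Traffic.** Arrivals are independent across links and slots, as in the table. All other links have no traffic.

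| Link | Batch size | Probability per slot |
|---|---|---|
| $r$, and the link $yy'$ of each jammer | $1$ | $\kappa$ |
| $r'$ | $s$ | $\kappa/s$ |
| $f$ and $g$ at level $j\ge2$ | $1$ | $\alpha$ |
| $f$ at level $j\le1$ | $W_j$ | $\lambda/m$ |

The tree $G_h$ consists of a root unit of level $h$ and its descendants. The root's anchor is an extra node, padded with leaves to degree $s$.

### Discussion

The maximum degree is $m$ for every $h$. Every arrival rate is at most $\kappa$, and two matchings cover all links with traffic. Hence $a\in\beta\mathcal C$.

Regulators hold up the stores of their parent, as in Example 1. A store can help the next level only while it is switched off, and sweepers ensure that it usually is. They carry enough weight to remove a store at its normal height. They are also few enough to let a store above that height drain.

Leaves and jammers cause collisions in the first two phases. These collisions suppress the shorter pieces of the path in Example 1, which would otherwise switch the stores on too often.

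## 5. ANALYSIS

Our main result is the following.

**Proposition 1.** *For every $k\ge3$, $0<p<1$ and $\beta>0$ there are $\Delta<\infty$ and $\gamma>0$ with the following property. There are trees with arbitrarily many links $n$ and maximum degree at most $\Delta$, with independent arrivals of at most $\Delta$ packets per link and slot and with $a\in\beta\mathcal C$, on which the algorithm has a stationary distribution. Each has a link $e$ such that, in every stationary distribution,*
$$P\big[q(e)\ge n^{\gamma}\big]\ge 1/2.$$

The link $e$ has a fixed arrival rate $\alpha\le1$. By Little's law, its mean packet delay is at least $n^\gamma/2$.

To follow the queues from level to level, put $U_j=W_j+11\ell$ and $L_j=W_j-4\ell$ for $j\le1$. For $j\ge2$, put
$$U_j=2U_{j-2}+11\ell,\qquad L_j=2L_{j-2}-4\ell .$$
For $\nu\in\{0,1\}$ this gives $U_{2i+\nu}=2^i(W_\nu+22\ell)-11\ell$ and $L_{2i+\nu}=2^i(W_\nu-8\ell)+4\ell$. In particular $U_j$ is increasing, and
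$$U_j-(L_{j-2}-\ell)<L_{j-1}.\tag{1}$$

**Lemma 1.** *Let $J$ be large enough, depending only on $k,p,\beta$. In any stationary distribution on $G_h$, each store of level $j\ge2$ holds at least $L_{j-2}-\ell$ packets with probability at least $1-1/J$.*

The difficulty is that units fail with small but constant probability, and that siblings interact through their parent. We therefore define events that depend only on the randomness in a unit's own subtree. These events guarantee the unit's behavior whatever happens outside it. They are independent across siblings, so the failure probability does not grow with the level. Proposition 1 and Lemma 1 are proved in Appendix A.

For the upper bound, let $d(e,e')$ be distance in the line graph.

**Proposition 2.** *Fix $k\ge1$, $0<p<1$, $\beta<k/(k+1)$, $\Delta$ and $\sigma$. There are $C<\infty$ and $\rho\in(0,1)$ such that the following holds. On any network of maximum degree at most $\Delta$, with $a\in\beta\mathcal C$ and $E[A_t(e)^2]\le\sigma$ for every $e$, a stationary distribution exists. Every stationary distribution satisfies*
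$$\sum_eE[q(e)]\le Cn,\qquad\text{and}\qquad E[q(e_0)]\le C\sum_e\rho^{\,d(e,e_0)}\quad\text{for every link }e_0 .$$

The proof is in Appendix B. The last sum is bounded on any family of networks whose balls grow uniformly subexponentially, such as the grids simulated in [1]. In general at most $(2\Delta)^i$ links lie at distance $i$ from $e_0$. Splitting the sum at $i=\frac12\log_{2\Delta}n$ bounds it by $O(n^{1-\gamma'})$ for some $\gamma'>0$.

Proposition 2 applies to the trees of Proposition 1. Their average backlog stays bounded while the backlog at the root grows polynomially.

## 6. CONCLUSION AND DISCUSSION

Under the assumptions of Proposition 2, the guarantees of [1] extend to average backlog. For $k\ge3$ they do not extend to the backlog of individual links, however light the load.

The example has limits. Its degree is very large, its exponent is very small, and it uses bounded batch arrivals. The degree is chosen after $p$, so the example does not cover a rule that makes $p$ small in terms of the maximum degree. We have not settled $k=1$ or $k=2$.

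The construction also uses two features of the algorithm in [1]. Augmentations may cross empty links, and an augmentation is accepted even when part of it would have a larger gain. We do not know whether removing these features gives a size-independent bound at every link.

# APPENDIX

## A. PROPOSITION 1 AND RELATED LEMMAS

We first deduce the proposition from Lemma 1, and then build up the proof of the lemma.

**Proof of Proposition 1:**

Since $2\kappa\le1/10$, Proposition 2 gives a stationary distribution on $G_h$. Take $\Delta=m$. A unit owns at most $2m$ links and has at most $s$ children, so $n\le5s^{h+2}$. With $\gamma=1/(2\log_2s)$,
$$n^\gamma\le4\cdot2^{h/2}\le L_{h-2}-\ell .$$
Apply Lemma 1 to a store of the root. ■

Below, the constants $c>0$ and the symbols $O,o$ refer to $J\to\infty$ with $k,p,\beta$ fixed. They are uniform in $j$ and $h$. A quantity is *negligible* if it is at most $e^{-cJ}$. All parameters are polynomial in $J$. We work with a stationary version of the process, indexed by all integers.

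### Local randomness

In every slot, draw each node's random choices in advance. There is one independent choice for the case that it is a free seed. There is another for each link with traffic along which it could be reached.

An anchor's choices affect all the units attached to it, so we generate them in a special way. Consider one choice among $d\ge s-1$ neighbors, of which $d'\le d/4$ lead to children. Give each child an independent *flag*, raised with probability $4/d$. Let $Y$ consist of these $d'$ neighbors and enough leaves to make $|Y|=\lceil d/2\rceil$. Some flag is raised with probability
$$\pi=1-(1-4/d)^{d'}\ge 2d'/d\ge d'/|Y|.$$
Draw a uniform neighbor, and keep it if it is outside $Y$. Otherwise redraw as follows. If some flag is raised, then with probability $d'/(\pi|Y|)$ take a uniformly random child whose flag is raised. In all other cases take a uniformly random leaf of $Y$.

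The final choice is uniform, and it selects a child only if that child's flag is raised. Whether it selects a given spine neighbor does not depend on the flags. A unit is *flagged* if one of its at most three flags is raised. This has probability at most $13/s$.

The *noise* of a unit consists of its flags, its arrivals, and the remaining random variables of its spine, leaves and jammers. Noise is independent across units and i.i.d. over slots.

A jammer $x\,y\,y'$ *fires* in slot $t$ if both of the following hold.

- In slot $t-1$, a packet arrives at $yy'$, the node $y$ is a seed with choice $y'$, and $y'$ is not a seed.
- In slot $t$, the node $y'$ is a seed and $y$ is not.

The first condition forces $yy'\in I_{t-1}$. The jammer then sends a REQ to $x$ in phase 2, unless $x$ sends a REQ to $y$ in phase 1. That exception affects at most one jammer at $x$.

A unit has a *jam failure* unless two of its leaves are seeds at each of $v_0,v_2,v_3$, and three of its jammers fire at each of $v_0,v_3,v_5$. Jam failures have negligible probability. Without one:

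- the gates accept no REQ in phases 1 and 2;
- $v_2$ accepts no REQ in phase 1;
- the anchor accepts no REQ in phase 2.

Leaves send REQs only in phase 1, and jammers send REQs to $x$ only in phases 1 and 2.

A unit has an *alarm* in a slot if at least one of the following holds.

1. The seed choice of $v_0$ is $v_1$.
2. The unit is flagged, and the choice of $v_3$ when reached from $v_4$ is $v_2$.
3. The unit has a jam failure.

An alarm has probability $O(1/m)$. The *near descendants* of a unit $P$ are those at most $k$ generations below it. At most $J^{30k}$ of them are not base units, and at most $J^{30k}/\lambda$ are base units. A slot is *disturbed* for $P$ if $P$ or a near descendant has an alarm.

**Lemma 2.** *The following hold for every unit $P$ and every slot.*

*(a) If $P$ has no alarm, neither of its stores is a new link of an augmentation.*

*(b) If no near descendant has an alarm, no child of $P$ sends a REQ to its anchor after phase 2.*

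*(c) If $P$ has no alarm, $r$ is not removed. A store $e$ is then removed only if*
$$q(e)<q(r)+q(r')+\sum_Q\big(q(f_Q)+q(g_Q)\big),$$
*where $Q$ ranges over the near descendants that have an alarm.*

*(d) If the slot is undisturbed and $P$ is not flagged, $r'$ is not removed.*

**Proof of Lemma 2:**

(a) A store can be added through one of four REQs.

- The REQ $v_0\to v_1$ requires an alarm of type 1.
- The REQ $v_3\to v_2$ is accepted only after phase 1. So $v_3$ was reached along the matched link $r'$, necessarily after phase 2. Then $v_4$ was reached from the anchor, which gives an alarm of type 2.
- The REQ $v_2\to v_3$ is accepted only after phase 2. So $v_2$ was reached along the matched link $r$, and $v_1$ along the new link $f$. The first case excludes this.
- The REQ $v_1\to v_0$ is accepted only after phase 2. So $v_1$ was reached along $r$, and $v_2$ along a new link after phase 1. That link must be $g$, which the second case excludes.

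(b) Suppose a unit $Q$ with no alarm sends a REQ to its anchor after phase 2. Its $v_4$ was reached along the matched link $r'$, and its $v_3$ along a new link after phase 2. By (a) this link is not $g$, so it comes from a child of $Q$. Repeat the argument with that child. Each generation uses one new link, so we meet an alarm within $k$ generations below $P$.

(c) By (a), an augmentation containing the matched link $r$ contains nothing else except a leaf link. Its gain is not positive.

Now consider an augmentation containing a matched store. It cannot contain $v_4v_5$, since then $r'$ would be matched and $g$ new. If it enters a descendant, alternation makes every relay that it contains there a matched link. An unmatched jammer link $yy'$ has two free ends, so it cannot occur in this augmentation. By (a), the only new links with packets are therefore those in the displayed inequality.

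(d) An augmentation containing the matched link $r'$ cannot come from the anchor, since $P$ is not flagged. Its REQ to the anchor is refused in phase 2, and the argument for (b) excludes such a REQ later. It does not contain $g$, by (a). As in (c), it has no new link with packets. ■

An *offer to $r$* is a slot in which $v_2$ is a seed with choice $v_1$, and $v_1$ is not a seed. An *offer to $r'$* is an unflagged slot in which $v_3$ is a seed with choice $v_4$, and $v_4$ is not a seed.

Suppose no store is in $I_{t-1}$ and slot $t$ is undisturbed. Then an offer to a nonempty relay puts it in $I_t$. Indeed, it is added if it is unmatched, and it stays by Lemma 2 if it is matched. For $r$ it is enough that the unit itself has no alarm.

A *window* of length $x$ is an interval $[ix,(i+1)x)$. A window of length $s$ is *useful* if it has no flagged slot, and its first half contains an offer to each relay. Offers have probability at least $c/s$ per slot, and flags at most $13/s$. A window is therefore useful with probability at least a constant $c_0>0$ that depends only on $p$.

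A unit has a *launch of size 2 or 3* at $t$ if both of the following hold.

- In slot $t-1$ it has no alarm, and $r$ receives a packet and an offer.
- In slot $t$ it is not flagged and has no jam failure. The only seed on its spine is $v_0$, which has the stated intended size and chooses $v_1$. The choice of $v_2$ when reached from $v_1$ is $v_3$.

A launch has probability at least $c/(J^2m)$, and it is an alarm.

**Lemma 3.** *Suppose $Q$ has a launch at $t$, no store of $Q$ is in $I_{t-2}$, and no near descendant of $Q$ has an alarm at $t$.*

*(a) If the size is 2, the algorithm builds the augmentation consisting of $f,r,g$ and, if it is matched, $r'$.*

*(b) Let the size be 3. Let $P$ be the parent of $Q$, and $e$ its store at the anchor of $Q$. Suppose that $r',e\in I_{t-1}$, that $P$ has no seed on its spine, and that $Q$ has the only alarm among $P$ and its near descendants. Then the algorithm builds the augmentation $f,r,g,r',v_4v_5,e$.*

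**Proof of Lemma 3:**

The stores of $Q$ are outside $I_{t-1}$, and $r\in I_{t-1}$. The augmentation seeded at $v_0$ reaches $v_i$ in phase $i$, for $i=1,2,3$, and also for $i=4$ if $r'$ is matched. To see that these REQs are accepted, note that all earlier REQs to $v_2$ and $v_3$ collide. Lemma 2(b) excludes competing REQs from children, and the absence of a flag excludes one from the anchor. This proves (a).

For (b), the anchor is unused after phase 2. We show that it receives no other REQ in phases 3 to 5. None comes from another child, by the argument for Lemma 2(b). A REQ from the spine of $P$ would belong to an augmentation that entered this spine from outside. It could enter only at the node $v_4$ of $P$, and could continue only if the relay $r'$ of $P$ is matched. In that case $e$ is the store $f$ of $P$, and the augmentation would need the store $g$ of $P$ as a new link. Lemma 2(a) excludes this.

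So the anchor accepts in phase 5 and adds $e$. The augmentation then ends, since it has its intended size. ■

### Certificates

Put
$$B=J^4m,\qquad \theta=\alpha B/8,\qquad b=Js,\qquad \tau_{\rm reg}=m/J^{25},\qquad \tau_{\rm sw}=m/J^{6}.$$
Note that $\alpha B=\ell/J$. For a sequence $\xi$, let $\mathcal E_i(\xi,w)$ be the event that
$$\xi_{i-N+1}+\dots+\xi_i\le N\theta+w\qquad\text{for all }N\ge1 .$$

**Lemma 4.** *Let $(X_i,\xi_i)$ be stationary, with $\xi_i\ge0$ and*
$$X_{i+1}\le\max\{X_i-2\theta,\ x_0\}+\xi_i .$$
*Then $X_i+\xi_i\le x_0+w+2\theta$ almost surely on $\mathcal E_i(\xi,w)$. Also, $\mathcal E_i(\xi,0)$ fails with probability at most $E[\xi_0]/\theta$.*

**Proof of Lemma 4:**

Iterate the recursion $N$ times. On $\mathcal E_i(\xi,w)$ this gives
$$X_i+\xi_i\le\max\{X_{i-N}-(N-1)\theta+w,\ x_0+w+2\theta\}.$$
By stationarity, the first term almost surely has lower limit $-\infty$. The last statement is the maximal ergodic inequality: the supremum of the running averages of a nonnegative stationary sequence exceeds $\theta$ with probability at most its mean divided by $\theta$. ■

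A *block* is a window of length $B$. We now define several events for a unit $P$, by induction on its level $j$. Each depends only on the noise of $P$ and its descendants.

A block is *good* if the following hold, and *bad* otherwise.

- **(G1)** Each of $P$ and its near descendants has at most $J^5$ alarms in the block. No two of them have alarms in the same slot.
- **(G2)** Every interval of $x$ slots in the block brings at most $2\kappa x+b$ packets to each relay, and contains at least $c_0x/(2s)-J$ useful windows. If $j\ge2$, each store receives between $\alpha B/2$ and $2\alpha B$ packets in the block.
- **(G3)** If $j\ge2$, then at each gate, every window of length $\tau_{\rm reg}$ in the block contains a *shot* (defined below) of a regulator. Every window of length $\tau_{\rm sw}$ contains a shot of a sweeper. These shots occur in slots when $P$ has no seed on its spine.
- **(G4)** The block contains an interval $[t-\ell,t+\ell]$ such that $P$ has a launch of size 2 at $t$. In no other slot of this interval does $P$, or a *threatening* near descendant (defined below), have an alarm.

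Let $R_i$ be the number of packets arriving at the relays in block $i$. Define
$$\xi_i=\mathbf 1[\text{block }i\text{ is bad}]\,(3B+R_i).$$
For a base unit, add to $\xi_i$ the number of packets arriving at $f$ in the block.

Block $i$ is *certified* if $\mathcal E_i(\xi,w)$ holds, where $w=W_j$ for a base unit and $w=0$ otherwise. A certified block is good. A near descendant of $P$ is *threatening* in block $i$ unless one of the following holds:

- it has level at most $j-2$, and block $i$ is certified for it;
- it is a base unit, and $\mathcal E_i(\xi,0)$ holds for it.

For $j\ge2$, let $\xi'_i=\mathbf 1[\text{block }i\text{ is not certified}]\,(3B+R_i)$. Call block $i$ *settled* if $\mathcal E_i(\xi',0)$ holds. A settled block is certified. For a base unit, settled means certified.

Finally, $P$ has a *shot* at $t$ if the following hold.

- **(S1)** It has a launch of size 3 at $t$, and no alarm in $[t-m,t)$.
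- **(S2)** In $[t-s,t]$ it is never flagged, and no near descendant has an alarm. The relay $r'$ receives a batch in $[t-s,t-s/2)$ and an offer in $[t-s/2,t-1)$.
- **(S3)** If it is a base unit, $f$ receives no batch in $[t-m,t-m/2)$ and at least one in $[t-m/2,t)$.
- **(S4)** The blocks meeting $[t-m,t]$ are settled.

Let $Z$ be the total backlog of the four spine links of $P$.

**Lemma 5.** *The following hold almost surely for a unit of level $j$.*

*(a) Throughout a certified block, $Z\le U_j$. For a base unit, $Z\le11\ell$ throughout block $i$ on $\mathcal E_i(\xi,0)$.*

*(b) If $j\ge2$, each store $e$ satisfies $L_{j-2}-\ell\le q(e)<L_{j-1}$ throughout a certified block.*

*(c) At a shot in slot $t$, no store is in $I_{t-2}$, the relay $r'$ is in $I_{t-1}$, and*
$$q_t(f)+q_t(g)-q_t(r)-q_t(r')\ge L_j .$$

**Proof of Lemma 5:**

We use induction on $j$, and begin with two estimates for a good block. Call slot $t$ *loaded* if a store is in $I_{t-1}$. Call it *quiet* if it is neither loaded nor disturbed.

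By (G1) there are at most $K=J^{233k}$ disturbed slots, and $Kb=o(\ell)$. Between consecutive disturbed slots, the loaded slots precede the quiet ones, by Lemma 2(a). So every interval in the block splits into $O(K)$ runs, each of which is quiet, loaded, or a single disturbed slot.

Consider a relay that stays nonempty during a quiet run of length $x$. It is served at least $s/2$ times in each useful window of the run. By (G2) it is served at least $4\kappa x-b$ times, so its queue falls by at least $2\kappa x-2b$. A relay that empties during a quiet run ends that run with at most $3b$ packets.

Now take an interval with $x$ slots, of which $x'$ are loaded. Combining its runs, each relay satisfies
$$q_{\rm end}\le(q_{\rm start}-2\kappa x)_++x'+o(\ell).\tag{2}$$
In a loaded run the stores are served at rate at least one, up to one slot, while the relays gain at rate at most $4\kappa$. Leaving aside arrivals at a base store, we get
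$$Z_{\rm end}\le Z_{\rm start}-2\kappa x'+o(\ell).\tag{3}$$
If some relay is nonempty throughout the interval, (3) holds with $x$ in place of $x'$.

(a) Put $T=U_{j-2}$ for $j\ge2$, and $T=0$ otherwise. By induction, a near descendant that is not threatening has spine backlog at most $T$ throughout the block.

Take $t$ as in (G4), and suppose $Z_t>2T+9\ell$. One of three cases occurs.

1. A store is in $I_{t-2}$. By Lemma 2(a), the $\ell$ slots before $t$ are loaded.
2. A relay has more than $\ell$ packets at $t$. It stays nonempty for $\ell$ slots.
3. Neither holds. Then $q_t(f)+q_t(g)>2T+7\ell$, so the augmentation of Lemma 3(a) has positive gain. The longer store is switched on with more than $T+3.5\ell$ packets. For the next $\ell$ slots it holds more than $T+2.5\ell$, while the relays together hold at most $2.5\ell$. By (G1), (G4) and Lemma 2(c), it is not removed. These slots are loaded.

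In each case (3) shows that $Z$ falls by $2\kappa\ell-o(\ell)\ge2\theta$ over the block. If instead $Z_t\le2T+9\ell$, then (3) shows that $Z$ ends the block at most $2T+10\ell$. Both statements leave aside arrivals at a base store.

Thus the values of $Z$ at the starts of blocks satisfy the recursion of Lemma 4 with $x_0=2T+10\ell$. The term $\xi_i$ covers base arrivals and bad blocks. Lemma 4 and (3) give $Z\le2T+w+11\ell$ throughout the block on $\mathcal E_i(\xi,w)$, for the values of $w$ considered. This proves (a).

(b) Consider a store $e$ in a good block. By part (c) for the children and Lemma 3(b), each regulator shot in (G3) leaves $e$ switched off if $q(e)<L_{j-2}$. The store is switched on at most $J^5$ times in the block. On any interval during which $q(e)<L_{j-2}$, it is therefore served at most
$$2(J^5+1)\tau_{\rm reg}=o(\alpha B)$$
times.

If $q(e)<L_{j-2}$ throughout the block, then $q(e)$ rises by at least $\alpha B/4=2\theta$. Otherwise it ends the block above $L_{j-2}-\ell/4$. Apply Lemma 4 to $-q(e)$, and then use the service bound within the current block. This gives the lower bound. The upper bound follows from (a), the lower bound for the other store, and (1).

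(c) First let $j\ge2$. By (b), part (c) for the children, and Lemma 3(b), each sweeper shot in (G3) leaves its store switched off in a certified block. Such a block has $O(J^5\tau_{\rm sw})=O(m/J)$ loaded slots. By (2), each relay satisfies the recursion of Lemma 4 with $\xi'$ and $x_0=O(m/J)$. So the relays hold $O(m/J)$ packets throughout a settled block.

By (S1) and (S4), both stores are switched off within $2\tau_{\rm sw}$ slots after $t-m$, and they stay off until $t$. Each holds at least $L_{j-2}-\ell$ packets.

For a base unit, (a) gives $Z=o(m)$ on $[t-m,t]$. By (S1) and (S3), the store $f$ is off before $t-m/2$, since otherwise it would have emptied. It stays off and receives a batch, so $q_t(f)\ge W_j$. The store $g$ is always empty.

In both cases $[t-m/2,t)$ has no loaded slot, and the relays start this interval with $o(m)$ packets. By (2), each holds at most $\ell$ packets at $t$. This gives the inequality. Finally, (S2) and Lemma 2(d) put $r'$ in $I_{t-1}$, since its batch of $s$ packets cannot be exhausted earlier. ■

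Let $u=J^{-100k}$. Put $\mu=\lambda$ for a base unit, and $\mu=1$ otherwise.

**Lemma 6.** *For large $J$, the following hold for each unit and each block.*

*(a) For a base unit, $\mathcal E_i(\xi,0)$ fails with probability $O(J^5\lambda)$. The block is uncertified with probability $O(J^{10}\lambda^2)$.*

*(b) For $j\ge2$, the block is bad with probability at most $u$. It is uncertified with probability at most $J^{24}u$, and unsettled with probability at most $J^{48}u$.*

*(c) A window of length $\tau\in\{\tau_{\rm reg},\tau_{\rm sw}\}$ contains a shot with probability at least $c\mu\tau/(J^2m)$.*

**Proof of Lemma 6:**

We use induction on $j$. The conditions (G1), (G2), (G4) and (S1)–(S3) directly involve alarms in only polynomially many units and slots. So we may ignore jam failures in them at negligible cost. The remaining alarms are independent across units and slots.

*Condition (G1).* The alarm counts fail with negligible probability, by Chernoff's bound. Two alarms coincide with probability $O(BJ^{462k}/m^2)=o(u)$.

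*Condition (G2).* This fails with negligible probability, by Chernoff's bound and a union bound over intervals.

*Condition (G3).* Fix a gate, a kind of child and a window. Shots of different children are independent. By (c) for the children, the expected number of children with a shot in the window is at least $cJ^2$. Except with negligible probability, there are at least half that many.

Under (G1) their shots occupy distinct slots. The seeds of $P$ are independent of its descendants' noise, and in each slot its spine has no seed with probability $(1-p)^5$. So the probability that (G1) holds and (G3) fails is negligible.

*Condition (G4).* We first count the threatening descendants. If neither of two units descends from the other, their certificates are independent. The probability that two such non-base near descendants are both uncertified is at most
$$J^{60k}(J^{24}u)^2=o(u).$$
Outside this event, at most $k$ non-base near descendants are uncertified. The probability that some base near descendant is uncertified is
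$$O\big(J^{30k}\lambda^{-1}J^{10}\lambda^2\big)=o(u).$$

The only other units that can be threatening are the sweepers of $P$. If they are not base units, there are $2J^{10}$ of them. If they are base units, they are threatening independently, and by (a) their expected number is $O(J^{15})$. So, except with probability $o(u)$, at most $J^{16}$ near descendants are threatening, and these have at most $J^{21}$ alarms in the block.

Condition on such an outcome of the descendants' noise. Divide the block into $J^4$ windows of length $m$. Call a slot eligible if it is more than $\ell$ away from these alarms and from the ends of its window. Only $O(B/J)$ slots are ineligible, so at least half of the windows have at least $m/2$ eligible slots.

In each of these windows, with probability at least $c/J^2$, the unit $P$ has a launch of size 2 at an eligible slot and no other alarm. These events are independent, and each implies (G4). They all fail with negligible probability.

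A block is therefore bad with probability at most $u$. For a base unit this probability is negligible, since it has no descendants.

(b) The quantity $E[R_i\mathbf 1(R_i>B)]$ is negligible, so $E[\xi_i]\le5Bu$. Since $B/\theta=8J^{23}$, Lemma 4 gives the bound $J^{24}u$. The same argument for $\xi'$ gives $J^{48}u$.

(a) By the maximal inequality, all backward averages of the bad-block part of $\xi$ are at most $\theta/2$, except with negligible probability. Suppose they are, and that $\mathcal E_i(\xi,\nu W_j)$ fails, where $\nu\in\{0,1\}$. Since $W_j/\theta=O(J)$, there is $N\ge1$ such that $\nu+N$ batches arrived at $f$ in the last $O(JN)$ blocks. The expected number of batches in those blocks is $O(J^5\lambda N)$. The probability is therefore at most
$$\sum_{N\ge1}\big(O(J^5\lambda)\big)^{\nu+N}=O\big((J^5\lambda)^{\nu+1}\big).$$

(c) For a fixed $t$, conditions (S1)–(S3) hold with probability at least $c\mu/(J^2m)$. To see this, use independence across slots, links and units.

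- The launch contributes $c/(J^2m)$.
- Avoiding alarms in $[t-m,t-s)$ contributes a constant.
- The flag, alarm, batch and offer conditions in $[t-s,t-1)$ contribute a constant.
- The near descendants avoid alarms in $[t-s,t]$ with probability $1-o(1)$.
- Condition (S3), when present, contributes $c\lambda$.

These events are disjoint for different $t$ in the window, by (S1). Their union has probability at least $c\mu\tau/(J^2m)\ge c\mu J^{-27}$. Condition (S4) involves at most two blocks for the whole window. By (a) and (b) it fails with probability $o(\mu J^{-27})$.

None of the constants in this proof depends on the level, so one choice of $J$ closes the induction. ■

**Proof of Lemma 1:**

By Lemma 6(b), the current block is certified with probability at least $1-J^{24}u\ge1-1/J$. Apply Lemma 5(b). ■

## B. PROPOSITION 2 AND RELATED LEMMAS

For nonnegative link weights $x$, let $\phi(x)$ be the maximum weight of a matching. Let $\mathrm{gain}_x$ be gain measured with $x$, and write $xI$ for the weight of $I$. The next lemma is the counting argument of [4].

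**Lemma 7.** *For every matching $I$ there is a list $\mathcal A$ of augmentations, each of size between 1 and $k$, such that every link occurs at most $k+1$ times in the list and*
$$\sum_{A\in\mathcal A}\mathrm{gain}_x(A)\ge k\phi(x)-(k+1)\,xI .$$

**Proof of Lemma 7:**

Let $M$ be a maximum-weight matching, and consider the components of $M\triangle I$. List $k$ times each component that has between 1 and $k$ links of $M$.

In a longer component, list every run of $k$ consecutive links of $M$, together with the adjacent links of $I$. On a path, also list the $k-1$ shorter initial runs and the $k-1$ shorter final runs.

Each link of $M\setminus I$ occurs exactly $k$ times, and each link of $I\setminus M$ at most $k+1$ times. The inequality follows. ■

Fix $e_0$ and $\rho\in(0,1]$. Put
$$\omega(e)=\rho^{\,d(e,e_0)},\quad x_t(e)=\omega(e)q_t(e),\quad S_t=\sum_ex_t(e),\quad \Omega=\sum_e\omega(e),\quad \eta=\rho^{-2k}-1.$$
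Let $D_t=E[x_tI_t-x_tI_{t-1}\mid q_t,I_{t-1}]$.

**Lemma 8.** *There is $\delta\in(0,1]$, depending only on $k,p,\Delta$, such that*
$$D_t\ge-2\eta S_t\qquad\text{and}\qquad D_t\ge\delta\Big(\frac k{k+1}\phi(x_t)-x_tI_{t-1}\Big)-3\eta S_t .$$

**Proof of Lemma 8:**

Take an augmentation $A$ of size between 1 and $k$. Choose an end node if it is a path, and any of its nodes if it is a cycle. The algorithm builds $A$ if this node is the only seed within distance $4k+3$, its intended size is the size of $A$, and at most $k$ random choices follow $A$. This has probability at least some $\delta(k,p,\Delta)>0$.

Let $\omega_A$ be the largest value of $\omega$ on $A$. Any two links of $A$ are within distance $2k$, so
$$\big|\mathrm{gain}_{x_t}(A)-\omega_A\,\mathrm{gain}_{q_t}(A)\big|\le\eta\sum_{e\in A}x_t(e).\tag{4}$$

The change $x_tI_t-x_tI_{t-1}$ is at least the sum of $\mathrm{gain}_{x_t}$ over the switched augmentations. Each link belongs to at most two of them. Hence
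$$D_t\ge\delta\sum_A\omega_A\big(\mathrm{gain}_{q_t}(A)\big)_+-2\eta S_t,$$
where the sum is over all augmentations of size between 1 and $k$. This gives the first bound.

For the second, restrict the sum to the list of Lemma 7, with weight $1/(k+1)$ for each entry. Then apply (4) again. ■

**Proof of Proposition 2:**

Consider the function
$$V_t=\frac12\sum_e\omega(e)q_t(e)^2-\frac1\delta\,x_tI_{t-1},$$
which is bounded below. We have $x_ta\le\beta\phi(x_t)$ and $x_{t+1}I_t\ge x_tI_t-\Omega$. With a constant $C_1=C_1(\sigma,\delta)$, Lemma 8 gives
$$\begin{aligned}
E[V_{t+1}-V_t\mid q_t,I_{t-1}]&\le\beta\phi(x_t)-x_tI_{t-1}-(1+1/\delta)D_t+C_1\Omega\\
&\le-\Big(\frac k{k+1}-\beta\Big)\phi(x_t)+\frac{5\eta}\delta S_t+C_1\Omega .
\end{aligned}$$

The links can be partitioned into at most $2\Delta$ matchings, so $\phi(x_t)\ge S_t/(2\Delta)$. For all $\rho$ close enough to 1, the drift is therefore at most $-\varepsilon S_t+C_1\Omega$. Here $\varepsilon>0$ and the permitted range of $\rho$ depend only on $k,p,\beta,\Delta$.

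This bound makes the time-averaged distributions tight, so a stationary distribution exists. We also use the standard moment bound [14]: if a function bounded below has drift at most $-F+C_2$ with $F\ge0$, then $E[F]\le C_2$ in every stationary distribution. Thus $E[S_t]\le C_1\Omega/\varepsilon$.

Taking $\rho=1$ gives the bound on total backlog. Taking a fixed $\rho<1$, and using $q_t(e_0)\le S_t$, gives the bound at $e_0$. ■

## C. REFERENCES

[1] S. Sanghavi, L. Bui and R. Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064, 2006.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

[3] L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. *IEEE INFOCOM*, 1998.

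[4] S. Pettie and P. Sanders. A simpler linear time $2/3-\varepsilon$ approximation for maximum weight matching. *Information Processing Letters*, 2004.

[5] Y. Yi and M. Chiang. Wireless scheduling algorithms with $O(1)$ overhead for $M$-hop interference model. *IEEE ICC*, 2008.

[6] Y. Yi, A. Proutière and M. Chiang. Complexity in wireless scheduling: impact and tradeoffs. *ACM MobiHoc*, 2008.

[7] M. J. Neely. Delay analysis for maximal scheduling with flow control in wireless networks with bursty traffic. *IEEE/ACM Trans. Networking*, 2009.

[8] K. Jung and D. Shah. Low delay scheduling in wireless network. *IEEE ISIT*, 2007.

[9] D. Shah, D. N. C. Tse and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Trans. Information Theory*, 2011.

[10] S. Lim, K. Jung and M. Andrews. Stability of the Max-Weight protocol in adversarial wireless networks. arXiv:1201.3066, 2012.

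[11] M. Bramson, B. D'Auria and N. Walton. Stability and instability of the MaxWeight policy. arXiv:1909.10825, 2019.

[12] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[13] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philosophical Society*, 1962.

[14] P. W. Glynn and A. Zeevi. Bounding stationary expectations of Markov processes. *Markov Processes and Related Topics*, IMS Collections 4, 2008.
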